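# The exact truncation level of kernels for sequentially ordered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequentialization of a static kernel compares two paths through the signatures of their images in feature space. It is commonly truncated at a small level, whereas the uniqueness theorems which justify it use all levels. We show that a finite level suffices whenever the static kernel is universal, and we determine this level exactly. Two paths of bounded variation with a common starting point, each passing through almost every point at most $r$ times, are tree-like equivalent as soon as their features agree up to level
$$4\cdot 2^{\lfloor \log_2 r\rfloor}.$$
For every $r$, one level less fails already for planar polygons. In particular, four levels determine every path that does not retrace itself, whatever its length and state space.

For Matérn kernels we also prove Hölder stability at a fixed level. For Brownian motion and the Gaussian kernel, the exact level is four in dimensions two and three, and two in higher dimensions. The main tool is a sharp inequality in free groups: a non-trivial word in which no letter occurs more than $n$ times has lower central depth at most $2^{\lfloor\log_2 n\rfloor}$, however many letters it uses.

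## 1. Introduction

**Sequentialization**, introduced by Király and Oberhauser [KO], turns a kernel on a set into a kernel on paths in that set. A path is mapped into the feature space of the static kernel, and the resulting path is described by its signature. When the signature is cut off at level $M$, two sequences of length $\ell$ can be compared in $O(M\ell^2)$ operations.

**Three questions** are left open by this construction.

- **(A)** What is lost by **truncation**? The signature determines the path, but the proofs of this fact use arbitrarily high levels.
- **(B)** Sampling perturbs the features. If two paths have **nearly equal features**, are they geometrically close?
- **(C)** What happens under **noise**, when paths have unbounded variation and intersect themselves on every scale?

This paper answers them as follows.

- **(A)** Nothing is lost beyond an explicit level, which depends only on **how often the paths retrace themselves**. It is $4$ if they never do, $8$ if pieces are traversed up to two or three times, $16$ for four to seven times, and so on. Each of these values is optimal (Theorem 3).
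- **(B)** For Matérn kernels, and paths that do not accumulate too much length in small balls, a **power of the truncated kernel distance** controls the uniform distance up to tree-like equivalence (Theorem 4).
- **(C)** **Four levels determine a Brownian path** in every dimension $d\ge2$. Three do not if $d\le3$, and two already do if $d\ge4$ (Theorem 5).

No time coordinate is added to the paths, so invariance under time warping is kept throughout. We first explain the ideas informally and then discuss earlier work.

### 1.1. What the static kernel contributes

For the linear kernel on $\mathbb R^d$, a truncated signature consists of finitely many numbers. It cannot be injective on an infinite-dimensional family of paths. For a universal kernel, level $m$ contains the integrals $\int df_1\cdots df_m$ for essentially all functions $f_j$. Since $g\,df$ is obtained by integrating $dg$ and then $df$, two levels pay for one arbitrary one-form.

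Level two therefore records which pieces of curve are traversed and in which direction. It does not record their order: if $a,b$ are loops at a common point, then $ab$ and $ba$ agree up to level three. Level four contains double integrals of one-forms, and these tell whether $a$ came before $b$.

### 1.2. From paths to words

If pieces are traversed several times and in both directions, pairwise comparisons can cancel. We cut the paths by generic walls and record the crossing points as a word in a free group. As the walls become dense, the alphabet and the length of the word grow without bound. The number of occurrences of each single letter stays bounded.

We thus need to detect a non-trivial word by a coefficient of its Magnus expansion whose degree depends on this number alone. We do so with a tower of double covers. Each cover creates letters which cost at most twice as much degree as their parents, and which occur at most half as often.

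### 1.3. Prior art

Related work comes from three directions.

**Uniqueness of the signature.** That the full signature determines a path up to tree-like equivalence is due to Chen [Ch] for piecewise regular paths, to Hambly and Lyons [HL] for bounded variation, and to Boedihardjo, Geng, Lyons and Yang [BGLY] for rough paths in Banach spaces. New proofs appear in [STT] and [Sc]. Schell [Sc] also studies what finitely many levels of the ordinary signature determine; recovery there is asymptotic in the level.

Le Jan and Qian [LQ] recover Brownian paths from iterated integrals of all orders. The idea of reading a word from one-forms with small supports is theirs. Approximation by lattice paths is used in [LX]. Simple planar curves are treated through winding numbers in [BNQ].

**Kernels for paths.** The universality and characteristicness results of [KO, CO, SCFLY] concern untruncated kernels. Comparing curves by their line integrals is the method of currents in shape analysis [GQMY], and corresponds to level two. It identifies simple arcs, including time-augmented paths, but it fails on the example $ab$, $ba$. We know of no earlier uniqueness theorem at a fixed level for self-intersecting rectifiable paths.

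**Words in free groups.** Fox [Fo] and Malestein and Putman [MP] bound the lower central depth of a word linearly in its total length. Such bounds degenerate in the limit we need. Gartside and Greenwood [GG] found the minimal length of Brunnian words, and their quadratic lower bound is a special case of our inequality (Remark 4.3). Towers of covers of 2-power degree are used in [MP]. The weighted bases in Lemma 4.1 are a standard form of Lazard elimination, see [EJ]. What we add is a choice of these bases which controls the number of occurrences of every letter.

## 2. Notation for paths and words

**Assumption 2.1.** $\mathcal X$ is a metric space with a base point $o$. The kernel $k$ on $\mathcal X$ is continuous and positive definite, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(p)=k(p,\cdot)$. It is *universal*: for every compact $K\subset\mathcal X$, the restrictions of elements of $\mathcal H$ are dense in $C(K)$.

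Gaussian and Matérn kernels on $\mathbb R^d$ are examples. Under the assumption, $d_k(p,q)=\|\phi(p)-\phi(q)\|$ is a metric which induces the given topology on compact sets. Every $f\in\mathcal H$ is Lipschitz for $d_k$.

**Definition 2.2.** Unless stated otherwise, a *path* is a continuous map $x:[0,1]\to\mathcal X$ with $x_0=o$ whose length $\mathrm V(\phi\circ x)$ is finite. Here $\mathrm V$ denotes total variation. Its *features* are
$$S_m(x)=\int_{0<t_1<\dots<t_m<1}d\phi(x_{t_1})\otimes\cdots\otimes d\phi(x_{t_m})\in\mathcal H^{\otimes m},\qquad S(x)=1+\sum_{m\ge1}S_m(x).$$
The truncated sequentialization of $k$ is $k^\oplus_{\le M}(x,y)=1+\sum_{m=1}^M\langle S_m(x),S_m(y)\rangle$. Its kernel distance $D_M$ is given by
$$D_M(x,y)^2=k^\oplus_{\le M}(x,x)+k^\oplus_{\le M}(y,y)-2k^\oplus_{\le M}(x,y)=\sum_{m=1}^M\|S_m(x)-S_m(y)\|^2 .$$

We use Chen's identity, that signatures multiply under concatenation, without further comment.

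**Definition 2.3.** Let $N_x(p)$ be the number of times $t$ with $x_t=p$. The path $x$ has *multiplicity at most $r$* if $N_x\le r$ outside a set whose one-dimensional Hausdorff measure for $d_k$ is zero.

A path of multiplicity one may thus have infinitely many self-intersections, of any order. For the Gaussian kernel, $d_k$ is locally equivalent to the Euclidean metric, so the exceptional sets are the usual ones.

Two paths are *tree-like equivalent* if the first, followed by the reversal of the second, has the form $\psi\circ\gamma$, where $\gamma$ is a loop in a real tree and $\psi$ is continuous. We quote the uniqueness theorem, applied to $\phi\circ x$ and $\phi\circ y$.

**Theorem 1** ([HL], and [BGLY] in infinite dimension)**.** *$S(x)=S(y)$ if and only if $x$ and $y$ are tree-like equivalent.*

**Definition 2.4.** For $n\ge1$, let $\lfloor n\rfloor_2$ be the largest power of two not exceeding $n$. Let $F(B)$ be the free group on a finite set $B$. An *occurrence* of $b\in B$ in a word is an occurrence of $b$ or of $b^{-1}$. We define homomorphisms from $F(B)$ to the units of rings of non-commutative power series by
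$$\mathrm{Mag}(b)=1+X_b\quad\text{over }\mathbb Z,\qquad E(b)=\exp X_b\quad\text{over }\mathbb R .$$
The reduction of $\mathrm{Mag}$ modulo $2$ is denoted by $\mathrm{Mag}_2$.

## 3. Truncated features as integrals of one-forms

Fix two paths $x,y$, and let $\Gamma$ be the union of their images.

**Definition 3.1.** A function $f\in C(\Gamma)$ is *admissible* if $f\circ x$ and $f\circ y$ have bounded variation. A *one-form* is an expression $\alpha=g\,df$ with $f,g$ admissible. Along $x$ it gives the measure $\alpha(dx_t)=g(x_t)\,df(x_t)$ on $[0,1]$. We put
$$J_x(\alpha_1,\dots,\alpha_m)=\int_{t_1<\dots<t_m}\alpha_1(dx_{t_1})\cdots\alpha_m(dx_{t_m}),\qquad I_x(f_1,\dots,f_m)=J_x(df_1,\dots,df_m).$$

All $d_k$-Lipschitz functions are admissible. For $f_j\in\mathcal H$, the reproducing property gives
$$I_x(f_1,\dots,f_m)=\langle S_m(x),f_1\otimes\cdots\otimes f_m\rangle. \tag{3.1}$$

**Lemma 3.2.** *Let $a_1,\dots,a_m$ be continuous maps of bounded variation from $[0,1]$ to a Hilbert space. For each $j$,*
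$$\Big\|\int_{t_1<\dots<t_m}da_1(t_1)\otimes\cdots\otimes da_m(t_m)\Big\|\le2\|a_j\|_\infty\prod_{i\ne j}\mathrm V(a_i).$$

*Proof.* Integrate first in $t_j$. This gives the factor $a_j(t_{j+1})-a_j(t_{j-1})$, where $t_0=0$ and $t_{m+1}=1$. Bound the other integrals by total variations. ∎

**Lemma 3.3.** *The integral $J_x(g_1df_1,\dots,g_mdf_m)$ is a sum of at most $2^m(2m)!$ terms $c\,I_x(h_1,\dots,h_n)$. In each term $n\le2m$, the $h_i$ are among the $f_j$ and $g_j$, and $c$ is a product of some of the numbers $g_j(o)$. The same expansion holds for $y$.*

*Proof.* Substitute $g_j(x_{t_j})=g_j(o)+\int_{s_j<t_j}dg_j(x_{s_j})$ and multiply out. Split each resulting domain according to the order of its at most $2m$ variables. Ties are negligible because the measures have no atoms. ∎

**Proposition 3.4.** *If $D_{2m}(x,y)=0$, then $J_x$ and $J_y$ agree on all tuples of at most $m$ one-forms.*

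*Proof.* Let $n\le2m$. By (3.1), $I_x(h_1,\dots,h_n)=I_y(h_1,\dots,h_n)$ when all $h_i\in\mathcal H$. By Lemma 3.2, both sides are continuous in one argument for the supremum norm when the other arguments are fixed and admissible. By universality, we may therefore replace the arguments, one after the other, by arbitrary admissible functions. Now apply Lemma 3.3. ∎

**Definition 3.5.** A finite family $(\alpha_b)_{b\in B}$ of one-forms *spells a word* along $x$ if $[0,1]$ has a finite partition into intervals such that, on each interval, at most one of the measures $\alpha_b(dx_t)$ is non-zero, and its integral $\sigma$ lies in $\{0,1,-1\}$. The word $w_x$ is the product of the corresponding $b^\sigma$ in chronological order.

**Lemma 3.6.** *In this situation, $J_x(\alpha_{b_1},\dots,\alpha_{b_m})$ is the coefficient of $X_{b_1}\cdots X_{b_m}$ in $E(w_x)$.*

*Proof.* These integrals form the signature of $t\mapsto\sum_bX_b\int_0^t\alpha_b(dx_s)$. On each interval of the partition, this path moves along one coordinate axis and has signature $\exp(\sigma X_b)$. ∎

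## 4. Words with few repetitions

Give the letters positive integer weights $\omega(b)$. The weight of a monomial is the sum of the weights of its letters. Let $\operatorname{ord}_\omega(w)$ be the least weight of a monomial appearing in $\mathrm{Mag}_2(w)-1$, with value $\infty$ if there is none.

**Theorem 2.** *Let $w\ne1$ in $F(B)$ be represented by a word in which $b$ occurs $r_b$ times. If*
$$\omega(b)\lfloor r_b\rfloor_2\le R\quad\text{for every letter $b$ that occurs}, \tag{4.1}$$
*then $\operatorname{ord}_\omega(w)\le R$. In particular, if no letter occurs more than $n$ times, then $\mathrm{Mag}(w)-1$ has a non-zero term of degree at most $\lfloor n\rfloor_2$.*

We first describe one step of the proof. Fix $a\in B$, and let $F'$ be the subgroup of elements with even exponent sum in $a$. It has the Schreier basis
$$s=a^2,\qquad b_0=b,\qquad b_1=aba^{-1}\qquad(b\ne a).$$
For each $b\ne a$, call one of $b_0,b_1$ by the name $b'$ and the other $b''$. Put $c_b=b''(b')^{-1}$. Then the elements $s,b',c_b$ also form a free basis of $F'$. Give them the weights
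$$\omega'(s)=2\omega(a),\qquad\omega'(b')=\omega(b),\qquad\omega'(c_b)=\omega(a)+\omega(b).$$

**Lemma 4.1.** *For $w\in F'$ we have $\operatorname{ord}_\omega(w)\le\operatorname{ord}_{\omega'}(w)$, where the right side is computed in the new basis.*

*Proof.* Let $A$ be the ring of power series over $\mathbb F_2$ in the new variables. Let $A_t$ be the ideal of series all of whose monomials have weight at least $t$, so that $A_t=A$ for $t\le0$. We write elements of $F'$ for their expansions in $A$. Then
$$s-1\in A_{2\omega(a)},\qquad b_0-1,\ b_1-1\in A_{\omega(b)},\qquad b_0-b_1=(c_b-1)b'\in A_{\omega(a)+\omega(b)} .$$

Let $V$ be the free left $A$-module with basis $e,f$. Let $F(B)$ act on $V$ from the right, by the $A$-linear automorphisms
$$e\cdot a=f,\qquad f\cdot a=se,\qquad e\cdot b=b_0e,\qquad f\cdot b=b_1f .$$
Checking on the Schreier basis shows that $e\cdot w=we$ for all $w\in F'$.

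Put $g=e+f$, and filter $V$ by $V_t=A_te\oplus A_{t-\omega(a)}g$. In characteristic two,
$$\begin{aligned}e\cdot(a-1)&=g,&\qquad g\cdot(a-1)&=(s-1)e,\\ e\cdot(b-1)&=(b_0-1)e,& g\cdot(b-1)&=(b_1-1)g+(b_0-b_1)e .\end{aligned}$$
Hence, for every $z\in B$, the operator $z-1$ maps $V_t$ into $V_{t+\omega(z)}$. Since $V$ is complete, power series in the old variables act on $V$, with $X_z$ acting as $z-1$. The series $\mathrm{Mag}_2(w)$ acts as $w$.

If $\operatorname{ord}_\omega(w)\ge t$, it follows that $(w-1)e=e\cdot(w-1)\in V_t$. This says that $w-1\in A_t$, that is, $\operatorname{ord}_{\omega'}(w)\ge t$. ∎

*Proof of Theorem 2.* Discard the letters that do not occur, and let $a$ be a letter of least weight. If the exponent sum of $a$ is odd, then $X_a$ appears in $\mathrm{Mag}_2(w)$, so $\operatorname{ord}_\omega(w)\le\omega(a)\le R$.

Otherwise $w\in F'$. Read the word as a closed walk in the double cover of the bouquet of circles that corresponds to $F'$. This graph has vertices $0$ and $1$, two $a$-edges $0\to1$ and $1\to0$, and a loop $b_i$ at the vertex $i$ for each $b\ne a$. To rewrite $w$ in the Schreier basis, one deletes the traversals of the edge $0\to1$ and records those of the edge $1\to0$ as $s^{\pm1}$.

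We make two choices.

- Replacing the generator $a$ by $a^{-1}$ exchanges the roles of the two $a$-edges. It preserves $\operatorname{ord}_\omega$, because $X_a\mapsto(1+X_a)^{-1}-1$ is an involution which respects the filtration by weight. So we may assume that $s$ occurs at most $r_a/2$ times.
- For each $b\ne a$, let $b''$ be one of $b_0,b_1$ that occurs at most $r_b/2$ times. After the substitution $b''=c_bb'$, the letter $b'$ occurs $r_b$ times and $c_b$ occurs at most $r_b/2$ times.

By the choice of $a$, we have $\omega'(c_b)\le2\omega(b)$. Moreover, $1\le r'\le r/2$ implies $\lfloor r'\rfloor_2\le\lfloor r\rfloor_2/2$. So the rewritten word satisfies (4.1) with the same $R$. It is non-trivial, and by Lemma 4.1 it suffices to prove the theorem for it.

Repeat this step. Each repetition removes one letter of least weight and creates only letters of strictly larger weight. So either the least weight increases, or the finite number of letters attaining it decreases. By (4.1), the least weight never exceeds $R$. The process therefore stops, and it can only stop at an odd exponent sum.

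The last assertion is the case $\omega\equiv1$. ∎

**Corollary 4.2.** *Suppose that one family of one-forms spells $w_x$ along $x$ and $w_y$ along $y$, and that no letter occurs more than $n$ times in the two words together. If $w_x\ne w_y$ in $F(B)$, then $|J_x-J_y|\ge1$ on some tuple of at most $\lfloor n\rfloor_2$ of these forms.*

*Proof.* Put $w=w_xw_y^{-1}$. By Theorem 2, the lowest homogeneous part of $\mathrm{Mag}(w)-1$ is a non-zero integer polynomial of degree at most $\lfloor n\rfloor_2$. The substitution $X_b\mapsto e^{X_b}-1$ does not change lowest parts. So this polynomial is also the lowest part of $E(w)-1$, and hence of $E(w_x)-E(w_y)=(E(w)-1)E(w_y)$. Apply Lemma 3.6. ∎

**Remark 4.3.** Suppose that $w\neq1$ is Brunnian, meaning that it becomes trivial when any one letter is deleted. Then every monomial of $\mathrm{Mag}_2(w)-1$ contains every variable. Weights proportional to $1/\lfloor r_b\rfloor_2$ give $\sum_b1/\lfloor r_b\rfloor_2\le1$. By the Cauchy–Schwarz inequality, the length of $w$ is at least $|B|^2$, as was shown in [GG].

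## 5. The exact truncation level

**Theorem 3.** *Let $r\ge1$ be an integer and put $M(r)=4\lfloor r\rfloor_2$.*

*(i) Let $x,y$ be paths of multiplicity at most $r$. Then $D_{M(r)}(x,y)=0$ if and only if $x$ and $y$ are tree-like equivalent.*

*(ii) Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $\phi$ be locally Lipschitz. There are polygonal paths $x,y$ of multiplicity at most $r$ which are not tree-like equivalent and satisfy $D_{M(r)-1}(x,y)=0$.*

### 5.1. The level is sufficient

*Proof of (i).* Suppose that $D_{M(r)}(x,y)=0$. By Theorem 1 and (3.1), it is enough to show that
$$I_x(f_1,\dots,f_m)=I_y(f_1,\dots,f_m)$$
for every $m$ and all $f_1,\dots,f_m\in\mathcal H$. Fix these functions and $\varepsilon>0$. Choose $v\ge1$ with $\mathrm V(f_i\circ x)+\mathrm V(f_i\circ y)\le v$ for all $i$.

*Step 1: walls.* Given $a_i\in(0,\varepsilon)$, the *$i$-walls* are the sets $\{f_i=c\}$ with $c\in a_i+\varepsilon\mathbb Z$. A *crossing time* is a time at which $x$ or $y$ lies on a wall. The position at that time is a *crossing point*.

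By Banach's indicatrix formula, the number of crossing times of $i$-walls, for both paths together, has mean at most $v/\varepsilon$ over $a_i$. So this number is at most $v/\varepsilon$ for a set of $a_i$ of positive measure.

Choose $a_1,\dots,a_m$ successively in these sets. Since $f_i$ is Lipschitz, it maps sets of zero one-dimensional measure to Lebesgue null sets. We can therefore also require that the $i$-walls avoid

- the endpoints of the two paths,
- the set $\{N_x+N_y>2r\}$,
- the finitely many crossing points of the walls chosen earlier.

The set $B$ of all crossing points is then finite. Each $p\in B$ lies on exactly one wall $\{f_{i(p)}=c(p)\}$, and is visited at most $2r$ times by the two paths together.

*Step 2: one-forms.* Choose Lipschitz functions $\chi_p$, $p\in B$, with disjoint supports and with $\chi_p=1$ near $p$. Let $\theta_\delta$ be $0$ on $(-\infty,-\delta]$, $1$ on $[\delta,\infty)$, and affine in between. Put
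$$\alpha_p=\chi_p\;d\,\theta_\delta\big(f_{i(p)}-c(p)\big).$$
Partition $[0,1]$ so that no partition point is a crossing time of $x$, and each interval contains at most one. Let $\delta$ be small.

On an interval without a crossing time, all forms vanish along $x$, by compactness. Now consider an interval with crossing time $t$, and let $p=x_t$. The forms that belong to other walls vanish on it for the same reason. The times in this interval with $|f_{i(p)}\circ x-c(p)|\le\delta$ shrink to $t$ as $\delta\to0$. At these times, therefore, $\chi_p=1$ and all other $\chi_q$ vanish. So only $\alpha_p$ can be non-zero. Its integral is $1$, $-1$ or $0$ according as $x$ crosses the wall upwards, crosses it downwards, or only touches it.

The same holds for $y$. Thus the forms spell words $w_x$ and $w_y$, and each letter occurs at most $2r$ times in total. Since $M(r)=2\lfloor2r\rfloor_2$, Proposition 3.4 and Corollary 4.2 give
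$$w_x=w_y\quad\text{in }F(B).$$

*Step 3: lattice paths.* Define $\lambda_x=(\lambda_x^1,\dots,\lambda_x^m):[0,1]\to\mathbb R^m$ as follows. At a partition point $t$, let $\lambda^i_x(t)$ be the largest element of $a_i+\varepsilon\mathbb Z$ below $f_i(x_t)$. Interpolate linearly in between. At most one wall is met on each interval, so
$$\|\lambda^i_x-f_i\circ x\|_\infty\le2\varepsilon,\qquad \mathrm V(\lambda^i_x)\le v .$$
On an interval which contributes $p^{\pm1}$ to $w_x$, the path $\lambda_x$ moves by $\pm\varepsilon e_{i(p)}$. On all other intervals it is constant. Its signature is therefore the image of $w_x$ under the homomorphism $p\mapsto\exp(\varepsilon e_{i(p)})$.

Define $\lambda_y$ in the same way. By Step 2, $\lambda_x$ and $\lambda_y$ have the same signature. Replacing one coordinate at a time and using Lemma 3.2, we get
$$\Big|I_x(f_1,\dots,f_m)-\int_{t_1<\dots<t_m}d\lambda_x^1(t_1)\cdots d\lambda_x^m(t_m)\Big|\le4m\varepsilon v^{m-1},$$
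and likewise for $y$. Hence $|I_x-I_y|\le8m\varepsilon v^{m-1}$, and we let $\varepsilon\to0$.

The converse implication is part of Theorem 1. ∎

### 5.2. The level is necessary

*Proof of (ii).* For powers of two $j$, define words $W_j$ on $j$ letters. The word $W_1$ is a single letter, and $W_{2j}$ is the commutator of two copies of $W_j$ on disjoint alphabets. Each $W_j$ is non-trivial, and each of its letters occurs $j$ times.

Let $q=\lfloor r\rfloor_2$. Take $2q$ triangular loops in a plane, based at $o$ and otherwise disjoint, and use them as letters. Let $U,U'$ be copies of $W_q$ on disjoint sets of these loops. Put
$$x=UU',\qquad y=U'U.$$
Both paths have multiplicity at most $q\le r$. The loop $xy^{-1}=W_{2q}$ is not contractible in the union of the triangles, whereas a tree-like loop is contractible in its own image. So $x$ and $y$ are not equivalent.

For each triangle, $S-1$ starts at level at least two, because the triangle is closed. If $g-1$ and $h-1$ start at levels at least $i$ and $j$, then $gh-hg$ and $ghg^{-1}h^{-1}-1$ start at level at least $i+j$. By induction, $S(U)-1$ and $S(U')-1$ start at level at least $2q$. Hence $S(x)-S(y)$ starts at level at least $4q=M(r)$. ∎

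### 5.3. Two consequences

If one path has multiplicity one, no bound on the multiplicity of the other is needed, provided that we select by length.

**Corollary 5.1.** *A path $x$ of multiplicity one is, up to reparametrization, the unique shortest path among all paths $y$ with $D_4(x,y)=0$.*

*Proof.* Let $T_x$ be the image under $x$ of the $\mathcal H$-valued measure $d\phi(x_t)$, and let $\mu_x$ be the image of arclength. By the area formula [Fe, 2.10.13], $\mu_x$ has density $N_x$ with respect to one-dimensional Hausdorff measure.

For Lipschitz $g$ and $f\in\mathcal H$ we have $\langle\int g\,dT_x,f\rangle=J_x(g\,df)$. So Proposition 3.4 gives $T_x=T_y$. Since $x$ is injective outside a set of zero arclength,
$$\mu_x=|T_x|=|T_y|\le\mu_y .$$
Thus $y$ is at least as long as $x$.

If the lengths agree, then $N_y=N_x$ almost everywhere, and Theorems 3 and 1 give $S(x)=S(y)$. Both paths are shortest with this signature, so neither contains a non-constant piece with trivial signature. Their running signatures, parametrized by arclength, are therefore injective. By [BGLY, Lemma 4.6], an injective signature path with given endpoints is unique up to reparametrization. ∎

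Injectivity of a feature map does not by itself make its linear functionals dense. Composing with a Gaussian does, at no additional order of cost.

**Corollary 5.2.** *Let $\mathcal P$ be a set of pairwise inequivalent paths of multiplicity at most $r$, compact for the variation distance in $\mathcal H$. Then $\exp(-D_{M(r)}(x,y)^2)$ is a universal kernel on $\mathcal P$. In particular, it is characteristic for Borel probability measures on $\mathcal P$.*

*Proof.* The truncated feature map is continuous by Lemma 3.2 and injective by Theorem 3. By [CS, Theorem 2.2], a continuous injection $\rho$ of a compact metric space into a separable Hilbert space gives a universal kernel $\exp(-\|\rho(x)-\rho(y)\|^2)$. Apply this in the closed span of the image. ∎

## 6. Stability and discrete observations

In this section $\mathcal X=\mathbb R^d$ and lengths are Euclidean. We let $k$ be a Matérn kernel whose space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, for an integer $s>d/2+1$. Then $\phi$ is Lipschitz.

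A bound on multiplicity cannot give uniform stability, since the examples of Section 5.2 are limits of paths of multiplicity one. We bound the multiplicity at a positive scale instead.

**Theorem 4.** *Let $c\ge1$ be an integer, let $L>0$, and put $M=12c$. There is $\kappa=\kappa(k,c,L)>0$ with the following property. Let $0<\varepsilon\le1$. Suppose that $x$ and $y$ together have length at most $L$, of which at most $c\varepsilon$ lies in any closed ball of radius $3\varepsilon$. If*
$$D_M(x,y)<\kappa\,\varepsilon^{3sM},$$
*then there are tree-like equivalent paths $x',y'$, with a common starting point that may differ from $o$, such that*
$$\|x-x'\|_\infty\le2\varepsilon,\qquad\|y-y'\|_\infty\le2\varepsilon,\qquad\mathrm V(x')+\mathrm V(y')\le48c(1+2L).$$

*Proof.* See Appendix A. ∎

**Remark 6.1.** A path is *$c_0$-packed* if its length in every ball of radius $\rho$ is at most $c_0\rho$. This is a standard model for realistic curves [DHW]. For two such paths, the hypothesis holds at every scale with $c=\lceil6c_0\rceil$. The uniform distance up to tree-like equivalence is then $O(D_M^{1/(3sM)})$, at one fixed level $M$.

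Conversely, the conclusion of Theorem 4 implies $D_M(x,y)=O(\varepsilon)$, by Lemma 3.2 and Theorem 1. So the two notions of closeness are Hölder equivalent. We do not claim that the exponent or the constant $12$ is optimal.

**Remark 6.2.** Sample a path so that consecutive samples are at most $h$ apart in the arclength of $\phi\circ x$. By [KO, Theorem 5], its discretized features differ from $S(x)$ by at most $h\,\mathrm V(\phi\circ x)\exp\mathrm V(\phi\circ x)$. So Theorem 4 applies to the kernel computed from samples, with $D_M$ replaced by the computed distance plus $O(h)$.

## 7. Noisy observations: Brownian motion

Let $k$ be a Gaussian kernel on $\mathbb R^d$, with $d\ge2$ and $o=0$, and let $\mathbb P$ be Wiener measure. We recall some facts of rough path theory [LCL; FV, Chapters 10 and 13].

There is a Borel set $\Omega$ of full measure on which the dyadic piecewise linear interpolations converge in the $5/2$-variation rough path metric. For $x\in\Omega$, the features $S_m(x)$ are defined as limits along these interpolations. So are the integrals $J_x$ of smooth one-forms, over any subinterval. They agree almost surely with Stratonovich integrals, and $J_x$ is continuous in the $C^3$ norms of the forms on a ball containing the path.

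Chen's identity, (3.1) and Lemma 3.3 pass to the limit. So does locality: an integral over a time interval depends only on the forms near the corresponding piece of the path.

The space $\mathcal H$ contains all products of $k(0,\cdot)$ with polynomials, so it is dense in $C^4$ on every ball. Consequently, Proposition 3.4 holds on $\Omega$ for smooth one-forms.

We say that level $M$ *identifies Brownian motion* if there is a Borel subset of $\Omega$ of full measure on which $D_M(x,y)=0$ implies that $y$ is a reparametrization of $x$.

**Theorem 5.** *The least level that identifies Brownian motion in $\mathbb R^d$ is $4$ for $d=2,3$, and $2$ for $d\ge4$.*

The sufficiency of these levels rests on a deterministic criterion. We write $x[a,b]$ for the image of $[a,b]$.

**Definition 7.1.** A *gate* of $x$ is a triple $a<t<b$ such that
$$x[a,t]\cap x[t,b]=\{x_t\}\qquad\text{and}\qquad x_t\notin x[0,a]\cup x[b,1].$$
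The path has *dense gates* if every non-degenerate time interval contains a gate.

**Lemma 7.2.** *Almost every Brownian path has dense gates.*

*Proof.* Fix rationals $0<a<b<1$. By Burdzy's theorem [Bu], see also [La], planar Brownian motion almost surely has a time $t\in(a,b)$ with $x[a,t)\cap x(t,b]=\emptyset$. By projection, the same holds for every $d\ge2$. This gives the first condition.

Points are polar, so almost surely $x_a$ and $x_b$ are visited only once. Hence $x_t\ne x_a,x_b$. Condition on the increments in $[a,b]$ and fix such a $t$. The processes $x_{a-u}-x_a$ and $x_{b+u}-x_b$ are Brownian motions independent of these increments. They almost surely miss the non-zero points $x_t-x_a$ and $x_t-x_b$, respectively. This gives the second condition. ∎

**Lemma 7.3.** *Let $(a,t,b)$ be a gate of $x\in\Omega$, and let $U$ be a neighbourhood of $x_t$. There is a smooth one-form supported in $U$ which vanishes near $x[0,a]\cup x[b,1]$ and has integral $1$ over $[a,b]$.*

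*Proof.* Let $B_\rho$ be the open ball of radius $\rho$ about $x_t$. Choose $\delta$ so that the closure of $B_{3\delta}$ lies in $U$ and misses $x[0,a]\cup x[b,1]$. The compact sets
$$K_-=x[a,t]\setminus B_\delta,\qquad K_+=x[t,b]\setminus B_\delta$$
are disjoint. Take a smooth $h$ which is $0$ near $K_-$ and $1$ near $K_+$. Take a smooth $\chi$ supported in $B_{3\delta}$ and equal to $1$ on $B_{2\delta}$. Near $x[a,b]$ we have $\chi\,dh=dh$. So the integral of $\chi\,dh$ over $[a,b]$ is $h(x_b)-h(x_a)=1$. ∎

**Proposition 7.4.** *Let $x,y\in\Omega$ have dense gates. If $D_2(x,y)=0$, then they have the same image. If $D_4(x,y)=0$, then $y$ is a reparametrization of $x$.*

*Proof.* By Lemma 7.3 and locality, a point lies in the image of $x$ if and only if each of its neighbourhoods supports a form $\alpha$ with $J_x(\alpha)\ne0$. This proves the first claim.

For the second, consider the compact set
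$$R_x=\{(x_s,x_t):s\le t\}.$$
We claim that $(p,q)\in R_x$ if and only if all neighbourhoods $U$ of $p$ and $U'$ of $q$ support forms $\alpha$ and $\beta$, respectively, with $J_x(\alpha,\beta)\ne0$.

Suppose that $(p,q)\in R_x$. There are two disjoint time intervals such that the earlier is mapped into $U$ and the later into $U'$. Choose a gate in each, and let $\alpha,\beta$ be the forms of Lemma 7.3. Chen's identity at a time between the two intervals gives $J_x(\alpha,\beta)=1$.

Suppose that $(p,q)\notin R_x$. Choose closed balls $U,U'$ about $p,q$ with $(U\times U')\cap R_x=\emptyset$. Either one of them is never visited, or some time lies strictly after all visits to $U'$ and strictly before all visits to $U$. In both cases $J_x(\alpha,\beta)=0$, by Chen's identity and locality. This proves the claim, so $R_x=R_y$.

It remains to recover the path from $R_x$. For $p$ in the image, the section $\{q:(q,p)\in R_x\}$ equals $x[0,\ell(p)]$, where $\ell(p)$ is the time of the last visit to $p$. For a gate $(a,t,b)$ we have $\ell(x_t)\in(a,b)$ and $x_t\notin x[0,a]$. So the times $\ell(p)$ are dense, and the sets $x[0,t]$ increase strictly with $t$. The family $\{x[0,t]:0\le t\le1\}$ is thus the closure of the family of sections in the Hausdorff metric.

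The same holds for $y$. Hence there is an increasing bijection $\psi$ of $[0,1]$ with $x[0,t]=y[0,\psi(t)]$. For $t<1$, the non-empty sets $x[0,t+\eta]\setminus x[0,t]$ converge to the point $x_t$ as $\eta\downarrow0$. Written in terms of $y$, they converge to $y_{\psi(t)}$. So $x=y\circ\psi$. ∎

*Proof of Theorem 5.* By Lemma 7.2 and Proposition 7.4, level four suffices for all $d\ge2$.

For $d\ge4$, Brownian paths are almost surely injective [DEK]. An injective path is determined up to reparametrization by its image and starting point, so level two suffices. Level one depends only on the endpoint. It does not suffice, because the image of a Brownian bridge is not deterministic.

For $d=2,3$, Appendix B shows that level three does not suffice. ∎

## Appendix A. Proof of Theorem 4

Let $\Gamma$ be the union of the two images, and let $\mu$ be the sum of the two arclength measures, carried to $\Gamma$. The reversal of $x$ followed by $y$ is a single path with image $\Gamma$. So an open ball of radius $\rho$ centred on $\Gamma$ has measure at least $\rho$, unless it contains $\Gamma$. Constants $C$ depend only on $k,c,L$.

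*Step 1: thin shells.* Choose a maximal set $p_1,\dots,p_n\in\Gamma$ with mutual distances greater than $\varepsilon$. Then $n\le1+2L/\varepsilon$, and every point of $\Gamma$ is within $\varepsilon$ of some $p_j$. Put $N=72cn$ and $\delta=\varepsilon/N$. About each $p_j$, consider the $N$ closed shells
$$\{q:\ \varepsilon+(i-1)\delta\le|q-p_j|\le\varepsilon+i\delta\},\qquad i=1,\dots,N .$$
Their open $\delta$-neighbourhoods lie in the ball of radius $3\varepsilon$ and cover no point more than three times. The measures of these neighbourhoods therefore sum to at most $3cN\delta$. Call a shell *good* if its neighbourhood has measure at most $6c\delta$. More than $N/2$ shells about each centre are good.

Let $A$ be a good shell, and take a maximal subset of $\Gamma\cap A$ with mutual distances greater than $2\delta$. The open $\delta$-balls about its points are disjoint, lie in the neighbourhood of $A$, and have measure at least $\delta$ each. So $\Gamma\cap A$ is covered by at most $6c$ closed balls of radius $2\delta$. Each such ball meets at most six shells about any given centre.

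Now choose a good shell $A_j$ about $p_j$, successively for $j=1,\dots,n$. Require it to avoid $o,x_1,y_1$ and the sets $\Gamma\cap A_i$ with $i<j$. This excludes at most $6+36c(n-1)\le N/2$ shells, so the choice is possible.

*Step 2: words.* Fix a smooth function $\theta$ with $|\theta'|\le2$ which is $1$ on $(-\infty,0]$, is $0$ on $[1,\infty)$, and is strictly decreasing in between. Let $\rho_j$ be the inner radius of $A_j$, and put
$$u_j(q)=\theta\big((|q-p_j|-\rho_j)/\delta\big).$$
The map $u=(u_1,\dots,u_n)$ sends $\Gamma$ into the graph formed by the edges of the cube $[0,1]^n$.

An edge $e$ is specified by its direction $j$ and its other coordinates $e_i\in\{0,1\}$. Let $\Gamma_e$ be the set of $q\in\Gamma\cap A_j$ with $u_i(q)=e_i$ for all $i\ne j$. These sets are compact and pairwise disjoint, and together they cover the parts of $\Gamma$ in the chosen shells. Fix a smooth compactly supported $\zeta$ with values in $[0,1]$, equal to $1$ on the ball of radius $2$. Put
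$$\alpha_e=g_e\,du_j,\qquad g_e=\zeta(\cdot-p_j)\prod_{i\ne j,\ e_i=1}u_i\prod_{i\ne j,\ e_i=0}(1-u_i).$$
On $\Gamma\cap A_j$, the function $g_e$ is the indicator of $\Gamma_e$.

By compactness, $[0,1]$ has a finite partition such that $x$ lies outside all chosen shells at the partition points, and meets at most one $\Gamma_e$ on each interval. On each interval, $u\circ x$ is constant or stays in one edge, and it starts and ends at vertices. So the $\alpha_e$ spell a word $w_x$, and $u\circ x$ is homotopic with fixed endpoints to the edge path $w_x$. The same holds for $y$.

Each occurrence of an edge of direction $j$ requires a full crossing of $A_j$, which has length at least $\delta$. Since $\mu(A_j)\le6c\delta$, no letter occurs more than $6c$ times in the two words together.

*Step 3: the words agree.* The functions $u_j$ and $g_e$ are supported in balls of bounded radius. Their derivatives up to order $s$ are bounded by $C(n/\delta)^s\le C\varepsilon^{-3s}$. So they belong to $\mathcal H$, with norms at most $C\varepsilon^{-3s}$. If $w_x\ne w_y$, then Corollary 4.2, Lemma 3.3 and (3.1) give
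$$1\le C\varepsilon^{-3sM}D_M(x,y).$$
For $\kappa=1/C$ this contradicts the hypothesis. Hence $w_x=w_y$. The path $u\circ x$ followed by the reversal of $u\circ y$ is thus a contractible loop in the graph. It lifts to a loop in the universal covering tree.

*Step 4: return to $\mathbb R^d$.* For a vertex $v\ne0$, put $P(v)=p_i$, where $i$ is the least index with $v_i=1$. Put $P(0)=p_1$, and extend $P$ affinely along edges. By Step 3, the paths $x'=P\circ u\circ x$ and $y'=P\circ u\circ y$ are tree-like equivalent.

Let $q\in\Gamma$. Some coordinate of $u(q)$ equals $1$, because $q$ is within $\varepsilon$ of a centre. Let $v$ be $u(q)$ if this is a vertex, and otherwise either endpoint of the edge containing $u(q)$. Then $v\ne0$. Moreover, $v_i=1$ implies $u_i(q)>0$, and hence $|q-p_i|\le2\varepsilon$. So $|P(v)-q|\le2\varepsilon$, and by convexity $|P(u(q))-q|\le2\varepsilon$.

This also shows that $P$ stretches each edge whose interior is visited by a factor of at most $4\varepsilon$. Since $\mathrm V(u_j\circ x)+\mathrm V(u_j\circ y)\le2\mu(A_j)/\delta\le12c$, the total length of $x'$ and $y'$ is at most $48cn\varepsilon\le48c(1+2L)$. ∎

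## Appendix B. Three levels do not identify Brownian motion for $d=2,3$

We exchange two pieces of the path that run between the same pair of double points. This is a continuous version of the transposition of strings which preserves $q$-grams [Uk]. The main task is to do this without leaving a prescribed set of full measure.

*Step 1: a measure invariant under the exchange.* Let $p_\tau$ be the heat kernel. Put $t_0=0$, and let $T$ be the set of $t=(t_1,\dots,t_4)$ whose increments $\tau_j=t_j-t_{j-1}$ all lie in $[\frac16,\frac16+\frac1{100}]$. Then $t_j\in T_j:=[\frac j6,\frac j6+\frac1{25}]$, and these four intervals are disjoint.

The Gaussian vector
$$Y_t=(x_{t_3}-x_{t_1},\ x_{t_4}-x_{t_2})$$
is non-degenerate, uniformly in $t\in T$. Let $q_t$ be its density, and let $\mathbb P_t$ be Wiener measure conditioned on $Y_t=0$. Define a finite non-zero measure by
$$Q(dt,dx)=q_t(0)\,dt\,\mathbb P_t(dx).$$
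Under $Q$, the triple $(t,a,b)=(t,x_{t_1},x_{t_2})$ has density
$$p_{\tau_1}(a)\,p_{\tau_2}(b-a)\,p_{\tau_3}(a-b)\,p_{\tau_4}(b-a).$$
Given this triple, the path consists of five independent pieces: Brownian bridges $0\to a$, $a\to b$, $b\to a$ and $a\to b$, followed by a Brownian motion from $b$.

Let $\tilde x$ be obtained by exchanging the second and fourth pieces, together with their durations. By the description just given, this operation preserves $Q$.

*Step 2: the path marginal of $Q$ is absolutely continuous with respect to $\mathbb P$.* We use the classical moment bound for intersection local times, compare [GHR]. Put
$$Z_\eta=\int_Tp_\eta(x_{t_3}-x_{t_1})\,p_\eta(x_{t_4}-x_{t_2})\,dt .$$
Then $Z_\eta\le A_\eta B_\eta$, where $A_\eta$ is the integral of the first factor over $T_1\times T_3$, and $B_\eta$ is that of the second over $T_2\times T_4$.

Let $G=\int_0^1p_u\,du$. Its Fourier transform is bounded by $\min(1,2|\xi|^{-2})$, so $G\in L^2(\mathbb R^d)$ for $d\le3$. For a Brownian motion $W$, let $\Psi$ be the density of $(W_{u_1},\dots,W_{u_4})$ integrated over $u\in[0,1]^4$. Ordering the times gives
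$$\Psi(z)\le\sum_{\pi}\prod_{j=1}^4G(z_{\pi(j)}-z_{\pi(j-1)}),$$
where $\pi$ runs over the permutations of $\{1,\dots,4\}$ and $z_{\pi(0)}=0$. Hence $\|\Psi\|_2\le4!\,\|G\|_2^4$.

On $T_1\times T_3$ we can write $x_{t_3}-x_{t_1}=\xi+W_u-W'_v$ with $u,v\in[0,\frac1{25}]$. Here $\xi$ is the increment across the gap between the two intervals, and $W,W'$ are Brownian motions independent of $\xi$ and of each other. By Young's inequality,
$$\mathbb E[A_\eta^4\mid\xi]\le\iint\Psi(z)\Psi(z')\prod_{j=1}^4p_\eta(\xi+z_j-z'_j)\,dz\,dz'\le\|\Psi\|_2^2 .$$
The same bound holds for $B_\eta$. So $\mathbb E Z_\eta^2\le\|\Psi\|_2^2$ for all $\eta$.

Let $F$ be bounded and continuous on path space. The law of $x$ given $Y_t=z$ is the translate of $\mathbb P_t$ by a deterministic path that is linear in $z$. The densities $q_t$ are continuous and uniformly bounded. By dominated convergence, $\mathbb E[FZ_\eta]\to\int F\,dQ$ as $\eta\to0$. Therefore
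$$\Big|\int F\,dQ\Big|\le\|\Psi\|_2\,\|F\|_{L^2(\mathbb P)},$$
which proves absolute continuity.

*Step 3: the features agree up to level three.* Let $\Omega'\subset\Omega$ be any Borel set of full measure. By Steps 1 and 2, both $x$ and $\tilde x$ lie in $\Omega'$, $Q$-almost everywhere.

Given $(t,a,b)$, both paths are continuous semimartingales. For a fixed smooth form $\alpha$, the numbers $J_x(\alpha)$ and $J_{\tilde x}(\alpha)$ are then almost surely Stratonovich integrals. Each is the sum of the integrals over the same five pieces, so they are equal. By continuity and separability, almost surely this holds for all smooth $\alpha$ at once.

The two paths have the same endpoint, and
$$I_x(f)=f(x_1)-f(0),\qquad I_x(f,g)=J_x\big((f-f(0))\,dg\big),$$
$$I_x(f,g,h)=J_x\big((f-f(0))(h(x_1)-h)\,dg\big).$$
Hence $D_3(x,\tilde x)=0$.

*Step 4: the paths differ.* Let $z$ and $z'$ be the positions at the middle times of the second and fourth pieces of $x$. Points other than the endpoints are polar for Brownian bridges, and the pieces are conditionally independent. So almost surely each of $z,z'$ lies on its own piece only. Then $(z',z)$ belongs to $R_{\tilde x}$ but not to $R_x$. Since $R_x$ is invariant under reparametrization, $\tilde x$ is not a reparametrization of $x$. ∎
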